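# SALVAGE: Optimal Semi-Supervised Learning from Mostly Out-of-Distribution Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust semi-supervised learning (SSL) methods use a small labeled set to select the useful part of an unlabeled pool that contains out-of-distribution (OOD) data. We determine what such selection can achieve when the OOD distribution is arbitrary. Suppose that a fraction $\alpha$ of a large pool is in-distribution, and put $\kappa=(1-\alpha)/\alpha$. Suppose also that the hypothesis class has an $\eta$-cover of size $N$ under the unknown task marginal. We prove that the worst-case realizable minimax error with $n$ labels is

$$\Theta\Big(\min\Big\{1,\ \frac{\ln N}{n}+\Phi\Big\}\Big),\qquad \Phi=\frac{\eta+\sqrt{\eta^2+4\kappa\eta}}{2}.$$

The first term is the same as for a clean pool, however small $\alpha$ is. The second is exact, including its constant, in the limit of many labels and many classes. The upper bound is attained by SALVAGE, a min-max coreset selection rule. It extends to label noise, class imbalance, missing classes and consistency regularization. For a linear last layer we attain the corresponding minimax rate in polynomial time.

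## 1 Introduction

Clean unlabeled data can save arbitrarily many labels. They reveal which hypotheses are nearly equivalent, so the learner can replace its class by an $\eta$-cover of size $N$ and reach error $O(\eta+\ln N/n)$ [4]. Without them, even a cover of size two does not make a class learnable from few labels [5, 6].

Real pools contain irrelevant inputs and skewed class proportions, which can make SSL worse than supervised training [2]. RETRIEVE, by Killamsetty, Zhao, Chen and Iyer [1], responds by letting the labeled set choose a coreset of the pool. Its experiments are encouraging, but its theorem concerns the optimization of the selection objective and gives no bound on test error.

Such a bound faces an apparent circularity. Unlabeled data help when the labeled inputs are too few to describe the task distribution, yet those same inputs must recognize that distribution inside the pool. Our first question is therefore: *How much of the benefit of clean unlabeled data survives when most of the pool is arbitrary?*

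The direct approaches lose too much. A cover under the pool distribution can be arbitrarily larger than a cover under the task distribution. One can instead peel simple subpopulations off the pool and combine their covers, but this multiplies $\ln N$ by the number of subpopulations, which can be $1/\alpha$ or more. We remove this factor entirely. The general rule that does so is expensive to compute, which leads to our second question: *Is the optimal rate attainable in polynomial time when only a last layer is trained?*

### 1.1 Our Contributions

- **Selection without overfitting.** A labeled set can select a coreset as simple as the true inliers while remaining nearly typical of the coreset it selected (Theorem 1). There is no penalty for the number of candidate coresets.
- **Robust SSL for general classes.** In the realizable case, $O(\varepsilon^{-1}\ln N(c\alpha\varepsilon^2))$ labels suffice for error $\varepsilon$, where $N(\cdot)$ is the in-distribution covering number and $c$ is an absolute constant (Theorem 2 and Corollary 1). Contamination changes only the radius of the cover.
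- **Matching lower bounds.** The radius $\alpha\varepsilon^2$ is necessary for $\alpha\le1/2$, and the function $\Phi$ is exact (Theorem 4).
- **An efficient algorithm.** For features that are approximately of rank $k$ on the inliers, we attain the optimal error $O(k/n+\Phi)$ in polynomial time (Theorem 3).

### 1.2 Related Work

**Semi-supervised learning:** Our benchmark is the known-marginal bound of Benedek and Itai [4], which Balcan and Blum [7] developed for SSL. Dudley et al. [5], Golovnev et al. [6] and Hopkins et al. [11] use noisy coordinate functions to show that supervised learners cannot match it. Our lower bound adapts their construction. Darnstädt and Simon [8] use the minimax theorem to compete with the benchmark on most marginals under a prior. Dughmi and Pour [9] compete with its certifiable version, and their semi-supervised learner merges the pool, the labeled inputs and the test input, as ours does. In these works, any unlabeled data are clean.

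**Robust semi-supervised learning:** DS3L [3] and RETRIEVE [1] weight or select unlabeled points through bi-level optimization. The safety guarantee in [3] compares against supervised training, whereas we compare against clean SSL. Hopkins et al. [10] obtain cover-based guarantees under a small shift between the labeled and unlabeled marginals. Here their total variation distance can be close to one.

**Untrusted data:** Charikar, Steinhardt and Valiant [12] introduced semi-verified learning, in which trusted examples choose from a list computed on untrusted data. Our untrusted data have no labels, and our general theorem needs no convexity or moment assumptions. The filter in Section 3.4 adapts the whitened scores of SIFT [13]. Its final step is the Vovk–Azoury–Warmuth predictor, analyzed by leave-one-out as in [17].

## 2 Preliminaries

**Notation:** The labels are $\mathcal Y=\{1,\dots,q\}$. A hypothesis $h\in\mathcal H$ maps $\mathcal X$ to $\mathcal Y\cup\{*\}$. The value $*$ means "not confident" and always counts as an error. Such partial hypotheses [14] model confidence masks, and ordinary classifiers are a special case. For a task distribution $D$, put $\mathrm{opt}=\inf_h\Pr_D[h(x)\ne y]$. The error of a learner is averaged over its data, its randomness and the test example.

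**Covers:** For $c:\mathcal X\to\mathcal Y$, let $\Delta(h,c)=\{x:h(x)\notin\{*,c(x)\}\}$. Let $N(P,\eta)$ be the least size of a set $C$ such that every $h\in\mathcal H$ has some $c\in C$ with $P(\Delta(h,c))\le\eta$.

For a finite sequence $x_I$, let $N_b(x_I)$ be the least size of a set $C\subseteq\mathcal Y^I$ such that every $h$ has some $c\in C$ with $h(x_i)\notin\{*,c_i\}$ for at most $b$ indices. This number is finite, and deleting points cannot increase it. We assume that the restriction of $\mathcal H$ to a finite sample is measurable in the sample, as it is for countable $\mathcal H$.

**Robust SSL model:** Write $D=(1-\delta)D_0+\delta D_1$, and let $P_0$ be the marginal of $D_0$. The learner receives $n\ge1$ labeled examples from $D$ and a pool of $m=\ell+K$ unlabeled points. Of these, $\ell$ *inliers* are i.i.d. from $P_0$. The other $K$ points are arbitrary. They may depend on $D$, $\mathcal H$ and the learner, but they are independent of the sampled inliers, labeled examples and test example. The learner is not told which points are inliers.

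An *$\alpha$-pool* is an i.i.d. sample from any $U\ge\alpha P_0$. OOD contamination is the case $\delta=0$. Class imbalance is also included: $U\ge\alpha P_0$ holds if each class keeps at least $\alpha$ times its share. Classes absent from the pool belong to $D_1$.

**The function $\Phi$:** Let $\Phi(\eta,\kappa)$ be the largest root of
$$\Phi^2=\eta(\Phi+\kappa).$$
It is nondecreasing in each argument and homogeneous of degree one. It lies between $\frac12(\eta+\sqrt{\kappa\eta})$ and $\eta+\sqrt{\kappa\eta}$.

## 3 SALVAGE Framework

Put $s=n+1$. SALVAGE merges the pool, the labeled inputs and the test input, shuffles them, and indexes them by a set $Z$ of size $s+\ell+K$. Let $S\subseteq Z$ hold the positions of the labeled and test inputs. SALVAGE selects a coreset using $S$, covers $\mathcal H$ on that coreset, and only then reads the labels.

### 3.1 Problem Formulation

An *explanation* is a pair $\omega=(I,R)$ of disjoint subsets of $Z$ with $|R|\le s$ and $|I|+|R|=s+\ell$. It asserts that the points in $I$ came from $D_0$ and those in $R$ came from $D_1$. Under this explanation, $S$ is the union of $R$ and a uniform $(s-|R|)$-subset of $I$. Call this law $\nu_\omega$.

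A *selector* $\rho$ maps $S$ to a random explanation $\omega'=(I',R')$, and $I'$ is the coreset. It is not enough for $I'$ to contain $S$ and have a small cover. The cover may misrepresent the target on $b$ points of $I'$, and those points could include all of $S$. We therefore let an opponent attach a bad set $B_{\omega'}\subseteq Z$, of size at most $b$, to every possible output. Given a cost $g$ on explanations, the selection problem is

$$\min_\rho\ \max_{\omega,\,B}\ \left\{\mathbb E_{S\sim\nu_\omega,\ \omega'\sim\rho(S)}\left[\frac{|S\cap(B_{\omega'}\cup(Z\setminus I'))|}{s}+g(\omega')\right]-g(\omega)-\frac{2|R|}{s}\right\}.\tag{1}$$

This is a finite linear program.

### 3.2 Value of the Selection Problem

**Theorem 1.** *For all integers $s\ge1$ and $\ell,K,b\ge0$, and every real cost $g$, the value of (1) is at most $\Phi(b,K)/(\ell+1)$.*

Appendix A contains the proof. The bound does not grow with $s$, although the selector can use all $s$ points to choose among exponentially many coresets.

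### 3.3 SALVAGE Algorithm

**Algorithm 1.** The parameters are $\ell$, $b$ and $\lambda>0$.

1. Shuffle all $m+s$ inputs uniformly to obtain $x_Z$ and $S$.
2. For every $I\subseteq Z$, fix a cover $C(I)$ of size $N_b(x_I)$, and extend its members by the label $1$ outside $I$. Fix a solution $\rho$ of (1) for $g(I,R)=\ln|C(I)|/(\lambda s)$. These choices use only $x_Z$.
3. Draw $(I',R')\sim\rho(S)$.
4. Draw $t$ uniformly from $\{0,\dots,n\}$. Draw $c\in C(I')$ with probability proportional to $e^{-\lambda M_t(c)}$, where $M_t(c)$ counts its mistakes on the first $t$ labeled examples.
5. Output the value of $c$ at the test position.

**Theorem 2.** *Put $\eta=b/(\ell+1)$ and $\kappa=K/(\ell+1)$. For every class, every task and every $N\ge1$, Algorithm 1 has error at most*

$$(1+\lambda)\big(\mathrm{opt}+2\delta+\Phi(\eta,\kappa)\big)+\Big(1+\frac1\lambda\Big)\frac{\ln N}{n+1}+\zeta,\tag{2}$$

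*where $\zeta$ is the probability that $N_b>N$ on $\ell+n+1$ i.i.d. points from $P_0$.*

To pass to population covers, say that $\mathcal H$ has *dimension at most $d$* if, for each $c$, the sets $\Delta(h,c)$ have VC dimension at most $d$. This is the VC dimension for ordinary binary classes, and it is always at most $\log_2|\mathcal H|$.

**Corollary 1.** *Let $\mathcal H$ have dimension at most $d$, with $1\le d<\infty$. Let $N(P_0,\eta)\le N$ for some $\eta\in(0,1]$.*

*(a) For every $\zeta>0$, a sufficiently large $\alpha$-pool gives the bound (2) with $\kappa=(1-\alpha)/\alpha$.*

*(b) If $\ell\ge n+C_0(d\ln(2/\eta)+\ln(2Nn))/\eta$, for an absolute constant $C_0$, then (2) holds with $4\eta$ in place of $\eta$, with $\kappa=K/(\ell+1)$ and with $\zeta=1/n$.*

Both results are proved in Appendix B. The dimension $d$ enters only the pool size, and the complexity of the OOD data does not enter at all.

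### 3.4 Additional Implementation Details

**Unknown contamination.** Any lower bound on the number of inliers can serve as $\ell$, because surplus inliers can be counted among the arbitrary points. One can also fix a distribution $w$ on pairs $(\ell,b)$ and run steps 2 and 3 for every pair. Step 4 then uses prior weight $w(\ell,b)/|C(I')|$ on each resulting classifier.

The bound (2) holds simultaneously for all valid pairs, with $N$ replaced by $N/w(\ell,b)$. The pair $(0,0)$ is always valid. Giving it weight $1/2$ preserves the supervised growth-function bound, whatever the pool contains.

**Last-layer features.** Now let $x\in\mathbb R^d$, $y\in[-1,1]$ and $\delta=0$. Put $L^*=\inf_{\|\theta\|\le1}\mathbb E(y-\langle\theta,x\rangle)^2$. Write $\mathrm{eig}_j$ for the $j$th largest eigenvalue, taken as zero if $j>d$.

**Algorithm 2.** The parameters are $\ell$, an integer $k\ge1$ and $\eta>0$. Set $M=\ell+s$, $\kappa=K/(\ell+1)$, $\tau=4\eta+\sqrt{\kappa\eta}$ and $r=\lceil k\tau/\eta\rceil$.

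1. Shuffle as before and set $w_i=1$ on $Z$. Write $\Sigma_w=M^{-1}\sum_{i\in Z}w_ix_ix_i^\top$.
2. While $\mathrm{eig}_r(\Sigma_w)>\tau$:
   - Let $W=\sum_{j\le r}v_jv_j^\top/\mathrm{eig}_j(\Sigma_w)$, where the $v_j$ are the top eigenvectors, and put $\sigma_i=x_i^\top Wx_i$.
   - Multiply each positive $w_i$ by $1-\sigma_i/\max_{j:w_j>0}\sigma_j$.
3. Let $\Pi$ project onto the eigenvectors of $\Sigma_w$ with eigenvalue above $\tau$. Put $\psi_i=w_i\Pi x_i$.
4. At the test position $z$, output the following value, clipped to $[-1,1]$:
$$\psi_z^\top\Big(k\,\mathrm{Id}+\sum_{i\in S}\psi_i\psi_i^\top\Big)^{-1}\sum_{i\in S\setminus\{z\}}y_i\psi_i.$$

**Theorem 3.** *Suppose that the empirical second-moment matrix of $M$ inliers has $\mathrm{eig}_{k+1}\le\eta$ with probability at least $1-\zeta$. Algorithm 2 uses at most $m+s+1$ eigendecompositions, and its prediction satisfies*

$$\sqrt{\mathbb E(\hat y-y)^2}\le\sqrt{L^*}+2\sqrt{\frac{k}{n+1}}+4\sqrt\tau+2\sqrt\zeta.$$

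The proof is in Appendix C. If the population matrix has $\mathrm{eig}_{k+1}<\eta$, then $\zeta\to0$ as $\ell\to\infty$. No bound on its trace or largest eigenvalue is needed.

## 4 Optimality and Applications

Throughout this section $\delta=0$, and $P$ is the task marginal.

**Robust SSL with OOD data:** Fix $q,N\ge2$, $\eta\in(0,1]$ and $\kappa>0$. Consider a learner that knows the pool distribution $U$ exactly. It faces all realizable tasks with $P\le(1+\kappa)U$ and $N(P,\eta)\le N$. Let $\mathcal E_n^*$ be the supremum of its minimax error over finite domains, classes and choices of $U$.

**Theorem 4.** *With $\Phi=\Phi(\eta,\kappa)$,*

$$\max\left\{\Big(1-\frac1q\Big)\min\{1,\Phi\},\ \frac14\min\Big\{1,\frac{\lfloor\log_2N\rfloor}{2n}\Big\}\right\}\le\mathcal E_n^*\le\left(\sqrt\Phi+\sqrt{\frac{\ln N}{n+1}}\right)^2.$$

*In particular, $\lim_{q\to\infty}\lim_{n\to\infty}\mathcal E_n^*=\min\{1,\Phi\}$. In the last-layer model with $L^*=0$, population $\mathrm{eig}_{k+1}\le\eta$ and an unlimited pool, the worst-case minimax squared error is $\Theta(\min\{1,k/n+\Phi\})$.*

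The lower bounds use ordinary classifiers, without $*$. Letting $\kappa\to\infty$ shows that supervised learners can have error close to $1-1/q$ under the same cover assumption. A pool with $\alpha\gg\eta$ reduces this to nearly zero.

**Traditional versus robust SSL:** For classes with $\ln N(P,\eta)=O(k\ln(2/\eta))$, Corollary 1 needs $O(\frac k\varepsilon\ln\frac2{\alpha\varepsilon})$ labels. Contamination then costs only a logarithm. For richer classes it changes the exponent.

**Corollary 2.** *Fix $\gamma>0$ and consider realizable binary tasks on finite domains with $\ln N(P,\eta)\le\eta^{-\gamma}$ for all $\eta\in(0,1]$. An unlimited clean pool gives error $O(n^{-1/(1+\gamma)})$. For every fixed $\kappa>0$, the worst-case minimax error is $O(n^{-1/(1+2\gamma)})$ and $\Omega((n\ln n)^{-1/(1+2\gamma)})$.*

**Consistency regularization:** Let an augmentation send $x$ to a random $\tilde x$ in a finite set. For *every* classifier $f$ on that set, define $h_f(x)=y$ if $\Pr[f(\tilde x)=y\mid x]\ge2/3$. Put $h_f(x)=*$ if there is no such $y$. For this class, Markov's inequality gives $\mathrm{opt}\le3\min_f\Pr[f(\tilde x)\ne y]$.

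Let $\tilde P$ be the law of $\tilde x$. Define $\mathcal T:L^2(\tilde P)\to L^2(P)$ by $(\mathcal Tu)(x)=\mathbb E[u(\tilde x)\mid x]$. Its squared singular values are the eigenvalues of the augmentation graph of [15].

**Corollary 3.** *If the $(k+1)$st squared singular value of $\mathcal T$ is at most $\beta\in(0,1]$, a sufficiently large $\alpha$-pool gives error*

$$O\Big(\mathrm{opt}+\beta+\sqrt{\kappa\beta}+\frac{kq\ln(3/\beta)}{n}\Big).$$

*For $k\ge q+1$, worst-case error $\Omega(\min\{1,\beta+\sqrt{\kappa\beta}\})$ is unavoidable even when $\mathrm{opt}=0$.*

The spectral assumption concerns only the task distribution, so OOD points may connect the classes in any way. The results of this section are proved in Appendix D.

## 5 Conclusion and Broader Impacts

A few labeled examples can extract the covering-number benefit of unlabeled data from a pool that is mostly irrelevant. This supports the premise of RETRIEVE and also gives its limit: an approximation error $\eta$ on clean data becomes $\Phi(\eta,\kappa)$ on contaminated data. For data collection, the result says that a pool remains useful as long as its relevant fraction is well above the resolution at which the task looks simple.

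# Appendix

## A Proof of Theorem 1

### A.1 Proof Sketch

By the minimax theorem we may assume that the opponent's random strategy is known. The selector then outputs a posterior sample given $S$, which has the same expected cost as the truth. To control overfitting, we hide one point of $S$. That point can favor a bad set only where membership in $I$ is uncertain, and the total posterior probability of non-membership is exactly $K$.

### A.2 Notation

Problem (1) is a finite zero-sum game. The selector's pure strategies are maps $S\mapsto\omega'$, and the opponent's are pairs $\xi=(\omega,B)$. By von Neumann's theorem it suffices to answer each distribution of $\xi$.

Draw $\xi$ from that distribution and then draw $S\sim\nu_\omega$. Draw $\xi'$ from the conditional law of $\xi$ given $S$, conditionally independently of $\xi$. The selector outputs the explanation $\omega'=(I',R')$ of $\xi'$. Below, $B$ always denotes the family belonging to $\xi$.

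Finally, choose $z$ uniformly from $S$ and put $T=S\setminus\{z\}$. Given $(T,z)$, the variables $\xi$ and $\xi'$ are i.i.d.

### A.3 Proof

The triples $(\xi,T,z)$ and $(\xi',T,z)$ have the same law. Hence $\mathbb Eg(\omega')=\mathbb Eg(\omega)$, and

$$\Pr[z\notin I']=\Pr[z\notin I]=\mathbb E|R|/s.$$

The first fraction in (1) has expectation $\Pr[z\in B_{\omega'}\text{ or }z\notin I']$. By a union bound, the expected payoff is therefore at most the probability of

$$F=\{z\in I\cap I'\cap B_{\omega'}\}.$$

Fix a value of $T$ with positive probability. The event $z\in I$ is the same as $R\subseteq T$. If it has conditional probability zero, then so does $F$. Otherwise, let $\mu$ be the law of $\xi$ given $T$ and $R\subseteq T$. Given $T$ and such a $\xi$, the point $z$ is uniform on $I\setminus T$, which has $(s+\ell)-(s-1)=\ell+1$ elements.

For $v\in Z\setminus T$, define

$$u_v=\mu(v\in I),\qquad e_v=(\mu\otimes\mu)(v\in I\cap I'\cap B_{\omega'}).$$

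Since $|B_{\omega'}|\le b$ and $|Z\setminus T|=\ell+1+K$, we have

$$e_v\le u_v^2,\qquad\sum_ve_v\le b,\qquad\sum_v(1-u_v)=K.\tag{3}$$

Uniformity of $z$ gives $\Pr[z=v,\ v\in I\mid T]\le u_v/(\ell+1)$. From now on, consider only $v$ with $u_v>0$. Given $T$, $z=v$ and $v\in I\cap I'$, the variables $\xi,\xi'$ are i.i.d. with law $\mu(\cdot\mid v\in I)$. The conditional probability that $v\in B_{\omega'}$ is thus $e_v/u_v^2$. It follows that

$$\Pr[F\mid T]\le\frac{V}{\ell+1},\qquad V=\sum_v\frac{e_v}{u_v}.$$

By (3),

$$\frac{e_v}{u_v^2}=\frac{e_v}{u_v}+\frac{e_v}{u_v^2}(1-u_v)\le\frac{e_v}{u_v}+1-u_v.$$

Cauchy–Schwarz now gives

$$V^2\le\Big(\sum_ve_v\Big)\Big(\sum_v\frac{e_v}{u_v^2}\Big)\le b(V+K).$$

Hence $V\le\Phi(b,K)$. Averaging over $T$ completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 Notation

Give the pool inliers hidden labels, so that they are i.i.d. from $D_0$. Generate each labeled or test example by first choosing its component, $D_0$ or $D_1$. Let $\omega=(I,R)$ be the true explanation after shuffling. Let $\mathcal G$ consist of $x_Z$, $\omega$ and the labels on $I\cup R$.

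The examples from $D_0$ are exchangeable and independent of the arbitrary points. Therefore $S\sim\nu_\omega$ given $\mathcal G$. The $s$ labeled and test examples are i.i.d., and the selector sees only their set of positions. Their order is therefore uniform given $\mathcal G$, $S$ and $\omega'$.

### B.2 Proof of Theorem 2

We use the Hedge bound [16]. On any sequence, exponential weights with rate $\lambda$ and prior $\pi$ makes at most

$$\frac{\lambda M(c)+\ln(1/\pi(c))}{1-e^{-\lambda}}\le(1+\lambda)\Big(M(c)+\frac{\ln(1/\pi(c))}{\lambda}\Big)\tag{4}$$

expected mistakes, for every expert $c$ making $M(c)$ mistakes.

Condition on $\mathcal G$, $S$ and $\omega'$. The first $t$ examples followed by the test example have the same law as the first $t+1$ examples. So the conditional error of Algorithm 1 is $1/s$ times the expected number of Hedge mistakes on $S$.

Fix $h\in\mathcal H$. For every explanation $\omega'$, choose $c^{\omega'}\in C(I')$ such that

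$$B_{\omega'}=\{i\in I':h(x_i)\notin\{*,c_i^{\omega'}\}\}$$

has at most $b$ elements. This family depends only on $h$ and $x_Z$. On $S$,

$$M(c^{\omega'})\le M(h)+|S\cap(B_{\omega'}\cup(Z\setminus I'))|.$$

Apply (4) with the uniform prior on $C(I')$, and then apply Theorem 1. By homogeneity of $\Phi$, the error given $\mathcal G$ is at most

$$(1+\lambda)\left(\frac{\mathbb E[M(h)\mid\mathcal G]}s+\frac{2|R|}s+\Phi(\eta,\kappa)+\frac{\ln N_b(x_I)}{\lambda s}\right).$$

Given its size, $x_I$ consists of at most $\ell+s$ i.i.d. points from $P_0$. Hence $\Pr[N_b(x_I)>N]\le\zeta$, and on this event we bound the error by $1$. Finally, $\mathbb EM(h)=s\Pr_D[h(x)\ne y]$ and $\mathbb E|R|=s\delta$. Taking expectations and the infimum over $h$ proves (2). ∎

For the version with unknown contamination, use the prior of Section 3.4 in (4). Nothing else changes.

### B.3 Proof of Corollary 1

Fix an $\eta$-cover under $P_0$ with at most $N$ members.

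(a) Take $\alpha'<\alpha$ and $\eta'>\eta$. Set $\ell=\lfloor\alpha'm\rfloor$ and $b=\lceil\eta'(\ell+s)\rceil$. With probability tending to one, the pool contains at least $\ell$ inliers. Condition on which points are inliers, and count all but the first $\ell$ as arbitrary.

The uniform law of large numbers for VC classes, applied to each member of the cover, gives $\Pr[N_b>N]\to0$, uniformly over $P_0$. Apply Theorem 2 with $\alpha'$ and $\eta'$ close enough to $\alpha$ and $\eta$.

(b) Put $M=\ell+s$ and $b=\lfloor2\eta M\rfloor\le4\eta(\ell+1)$. For a class of sets with VC dimension at most $d\le M$, the relative deviation inequality [18, Theorem 5.1] states that

$$\Pr\Big[\exists A:\hat P(A)-P_0(A)>t\sqrt{\hat P(A)}\Big]\le4(2eM/d)^de^{-Mt^2/4},$$

where $\hat P$ is the empirical measure of $M$ points. A set with $P_0(A)\le\eta$ and $\hat P(A)>2\eta$ triggers this event for $t=\sqrt{\eta/2}$. A union bound over the cover gives

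$$\Pr[N_b>N]\le4N(2eM/d)^de^{-M\eta/8}\le1/n$$

for large enough $C_0$. ∎

## C Proof of Theorem 3

Use the notation of Appendix B.1. Now $R=\emptyset$, $|I|=M$, and $S$ is a uniform $s$-subset of $I$ given $\mathcal G$. The weights and $\Pi$ are functions of $x_Z$. Each filtering step sets a positive weight to zero, which bounds the number of eigendecompositions.

Put $\Sigma_I=M^{-1}\sum_{i\in I}x_ix_i^\top$. Condition on a value of $\mathcal G$ with $\mathrm{eig}_{k+1}(\Sigma_I)\le\eta$.

**The filter keeps most inliers.** In any step, $\sum_Zw_i\sigma_i=M\operatorname{tr}(W\Sigma_w)=Mr$. Let $\Sigma_{w,I}$ be the contribution of $I$ to $\Sigma_w$. The matrix $W^{1/2}\Sigma_{w,I}W^{1/2}$ has rank at most $r$. Its norm is at most $1$, because $\Sigma_{w,I}\preceq\Sigma_w$. Its $(k+1)$st eigenvalue is at most $\eta/\tau$, because $\Sigma_{w,I}\preceq\Sigma_I$ and $\|W\|\le1/\tau$. Thus

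$$\sum_Iw_i\sigma_i\le M(k+r\eta/\tau)\le\frac{2\eta}{\tau}Mr.$$

So the inliers bear at most a fraction $2\eta/\tau\le1/2$ of the weight removed in each step. The other points lose at most $K$ in total. Therefore, at termination,

$$\frac1M\sum_I(1-w_i)\le\frac{4K\eta}{M\tau}\le\frac{4\kappa\eta}{\tau}\le4\tau.\tag{5}$$

**The new features preserve every predictor.** Fix $\|\theta\|\le1$, and write $\|\cdot\|_I$ for the root mean square over $I$. We have

$$y_i-\langle\theta,\psi_i\rangle=w_i(y_i-\langle\theta,x_i\rangle)+(1-w_i)y_i+w_i\langle(\mathrm{Id}-\Pi)\theta,x_i\rangle.$$

The second term has norm at most $2\sqrt\tau$ by (5). The third has norm at most $\sqrt\tau$, since $w_i^2\le w_i$ and $\Sigma_w\preceq\tau\,\mathrm{Id}$ on the kernel of $\Pi$. Hence

$$\epsilon:=\|y-\langle\theta,\psi\rangle\|_I\le\|y-\langle\theta,x\rangle\|_I+3\sqrt\tau.\tag{6}$$

**The effective dimension is small.** Let $Q$ project onto the top $\min\{k,d\}$ eigenvectors of $\Sigma_I$, and put $f_i=w_i\Pi(\mathrm{Id}-Q)x_i$. The vectors $\psi_i-f_i$ span at most $k$ dimensions, and

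$$\frac1M\sum_I\|f_i\|^2\le\eta\operatorname{rank}\Pi\le\eta(r-1)\le k\tau.$$

Let $\Psi$ have rows $\psi_i$ for $i\in S$, and put $\Gamma=\Psi(\Psi^\top\Psi+k\,\mathrm{Id})^{-1}\Psi^\top$. By the Eckart–Young theorem, the squared singular values of $\Psi$ after the first $k$ sum to at most $\sum_S\|f_i\|^2$. Hence $\operatorname{tr}\Gamma\le k+k^{-1}\sum_S\|f_i\|^2$, and

$$\mathbb E[\operatorname{tr}\Gamma\mid\mathcal G]\le k+s\tau.\tag{7}$$

**Leave-one-out error.** If $i\in S$ is the test position, the unclipped prediction is $(\Gamma y_S)_i-\Gamma_{ii}y_i$. The vector $\Gamma y_S$ is the ridge fit, and $0\le\Gamma_{ii}\le1$. Therefore

$$\|y_S-\Gamma y_S\|^2\le\|y_S-\Psi\theta\|^2+k,\qquad\sum_S(\Gamma_{ii}y_i)^2\le\operatorname{tr}\Gamma.$$

The test position is uniform in $S$, and clipping cannot increase the loss. By Minkowski's inequality, (6) and (7), the conditional root mean squared error is at most

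$$\sqrt{\epsilon^2+k/s}+\sqrt{k/s+\tau}\le\|y-\langle\theta,x\rangle\|_I+2\sqrt{k/s}+4\sqrt\tau.$$

When the eigenvalue condition fails, the absolute error is at most $2$. Apply Minkowski's inequality over $\mathcal G$ and take the infimum over $\theta$. ∎

## D Proofs for Section 4

### D.1 The Hard Family

Fix $p\in(0,1]$ and put $a=p/(p+\kappa)$. The domain is $\{o\}\cup\{0,1,\dots,q\}^d$, where the symbol $0$ is a blank. Under the product measure $G$, each coordinate is blank with probability $1-a$ and otherwise uniform on $\mathcal Y$. Let $G_j=G(\cdot\mid x_j\ne0)$. With $\mathbf 1_o$ denoting the point mass at $o$, define

$$P_j=(1-p)\mathbf 1_o+pG_j,\qquad U=\frac{(1-p)\mathbf 1_o+(p+\kappa)G}{1+\kappa}.$$

Let $h_j(o)=1$ and $h_j(x)=\max\{x_j,1\}$. Task $j$ is $(P_j,h_j)$, and $\mathcal H=\{h_1,\dots,h_d\}$.

Since $G_j\le G/a$, we have $P_j\le(1+\kappa)U$. For $i\ne j$, we have $P_j(h_i\ne1)\le pa$. So $h_j$ and the constant $1$ form a cover under $P_j$ of radius $pa=p^2/(p+\kappa)$.

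Choose the task $J$ uniformly. Suppose that the test input and exactly $t$ labeled inputs differ from $o$. Call a coordinate *consistent* if it equals the label on each of those $t$ examples and is nonblank on the test input. All consistent coordinates have the same likelihood, and the others have likelihood zero. If $A_y$ consistent coordinates have test value $y$, the Bayes error is therefore $1-\max_yA_y/\sum_yA_y$.

Apart from $J$, each coordinate contributes to $A_y$ independently with probability $(a/q)^{t+1}$. Put $\mu=(d-1)(a/q)^{t+1}$ and fix $\vartheta\in(0,1)$. By Chebyshev's inequality, with probability at least $1-q/(\vartheta^2\mu)$, all $q$ of these binomial counts lie in $(1\pm\vartheta)\mu$. In that case the Bayes error is at least

$$1-\frac{(1+\vartheta)\mu+1}{q(1-\vartheta)\mu}.\tag{8}$$

### D.2 Proof of Theorem 4

A learner that knows $U$ can simulate any pool. The upper bound follows from Corollary 1(a) by letting $\zeta\to0$ and optimizing $\lambda$.

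For the first lower bound, take $p=\min\{1,\Phi\}$, so that $p^2/(p+\kappa)\le\eta$. Since $t\le n$, letting $d\to\infty$ and then $\vartheta\to0$ in (8) gives error at least $p(1-1/q)$.

For the second, put $k=\lfloor\log_2N\rfloor$. Take $k$ points, each of mass $v=\min\{1/k,1/(2n)\}$, and put the remaining mass on one point with a fixed label. Use all binary labelings of the $k$ points, and let $U=P$. Each point is unseen with probability at least $1/2$. A uniformly random target thus forces error at least $kv/4$.

For the last-layer model, the upper bound is Theorem 3 with parameter $2\eta$. For the lower bound, use the hard family with $q=2$. Write the nonblank symbols as $\pm1$, identify $o$ with the zero vector, and set $y=x_j$. Then $L^*=0$, and the second-moment matrix is diagonal with one entry $p$ and all others $pa\le\eta$. On a nonzero test input, the posterior of $y$ tends to a fair sign, so the squared error tends to $p$.

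The second construction, with inputs $\sqrt k\,e_i$, the zero vector as the extra point, and $\theta_i=\pm1/\sqrt k$, gives $\Omega(\min\{1,k/n\})$. ∎

### D.3 Proof of Corollary 2

The upper bounds follow from Corollary 1(a) with $\lambda=1$. Take $\eta=n^{-1/(1+\gamma)}$ when $\kappa=0$, and $\eta=n^{-2/(1+2\gamma)}$ otherwise.

For the lower bound, use the hard family with $q=2$,

$$p=c(n\ln n)^{-1/(1+2\gamma)},\qquad d=1+\lceil64(2/a)^{2np+1}\rceil.$$

By Markov's inequality, $t\le2np$ with probability at least $1/2$, and then $\mu\ge64$. With $\vartheta=1/4$, the bound (8) exceeds $1/7$ and holds with probability at least $1/2$. The error is therefore at least $p/28$.

It remains to check the entropy condition. For $\eta\ge pa$, we have $\ln N(P_j,\eta)\le\ln2\le\eta^{-\gamma}$. For $\eta<pa$, small $c$ and large $n$,

$$\ln N(P_j,\eta)\le\ln d=O(np\ln n)\le(\kappa/p^2)^\gamma\le\eta^{-\gamma}.\qquad∎$$

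### D.4 Proof of Corollary 3

**Upper bound.** Let $F(x)=(\Pr[f(\tilde x)=y\mid x])_{y\in\mathcal Y}$. Project each coordinate of $F$ onto the top $k$ left singular functions of $\mathcal T$. The total squared residual is at most $\beta\sum_y\tilde P(f=y)=\beta$.

The coefficients lie in the unit ball of $\mathbb R^{kq}$, which has a $\sqrt\beta$-net of size at most $(3/\sqrt\beta)^{kq}$. By orthogonality, some net point defines a function $\tilde F$ with $\mathbb E\|F-\tilde F\|^2\le2\beta$.

Put $c(x)=\arg\max_y\tilde F_y(x)$. If $h_f(x)=y\ne c(x)$, then $F_y-F_{c(x)}\ge1/3$ while $\tilde F_y-\tilde F_{c(x)}\le0$. Hence $\|F(x)-\tilde F(x)\|^2\ge1/18$ on $\Delta(h_f,c)$. By Markov's inequality,

$$N(P,36\beta)\le(3/\sqrt\beta)^{kq}.$$

The class is finite, so Corollary 1(a) applies. If $36\beta>1$, the claim is trivial.

**Lower bound.** Use the hard family with $p=\min\{1,\Phi(\beta/3,\kappa)\}$. Augment a string by filling its blanks uniformly at random. Send $o$ to a new symbol $\tilde o$ with probability $2/3$, and otherwise to a uniform string. The classifier with $f(\tilde x)=\tilde x_j$ and $f(\tilde o)=1$ shows that $\mathrm{opt}=0$.

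Under $\tilde P$, the strings are uniform and have total mass at least $1/3$. Consider functions $u$ with $u(\tilde o)=0$ and $\mathbb E_{\rm unif}[u\mid\tilde x_j]=0$. They form a subspace of codimension at most $q+1$, and they satisfy $(\mathcal Tu)(o)=0$.

In the orthogonal (Hoeffding) decomposition of such a $u$, every component involves a coordinate other than $j$. A component survives $\mathcal T$ only if all its coordinates are nonblank, which has probability at most $a$. Hence

$$\|\mathcal Tu\|^2_{L^2(P_j)}\le pa\,\mathbb E_{\rm unif}u^2\le3pa\|u\|^2_{L^2(\tilde P)}\le\beta\|u\|^2_{L^2(\tilde P)}.$$

The spectral assumption thus holds for $k\ge q+1$. As in Appendix D.2, the Bayes error tends to $p(1-1/q)$. ∎

## E Limitations

Algorithm 1 solves a very large linear program, and we prove polynomial running time only for the last-layer model. Both algorithms are rerun for each test input, and their guarantees are in expectation. The OOD points must be independent of the sampled task data. The lower bounds are worst-case over classes, and we do not claim that the pool size in Corollary 1(b) is optimal. Whether the gradient-based selector of RETRIEVE attains these rates remains open.
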